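# On sequential optimality conditions that survive the elimination of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear program can be rewritten by adding or eliminating variables that are either determined by equations or unused. Such reformulations preserve KKT points. For data with locally Lipschitz gradients, we show that they do not preserve the usual sequential optimality conditions, from AKKT to PCAKKT: one extra variable makes any Fritz John point satisfy all of them. Hence MFCQ is the only invariant constraint qualification between MFCQ and PCAKKT-regularity. We then introduce a necessary condition that is invariant, called IAKKT. For subanalytic constraints, it implies every invariant necessary condition that tests only residuals and multipliers and treats equalities and inequalities alike. For the same constraints, IAKKT points are exactly the feasible points that the safeguarded augmented Lagrangian method can reach on some equivalent problem. Without subanalyticity, we determine the weakest invariant hypothesis under which the feasible limit points of this method are KKT points.

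**Keywords:** Nonlinear optimization, Sequential optimality conditions, Augmented Lagrangian methods, Constraint qualifications, Reformulations.

**AMS subject classifications:** 90C46, 90C30, 65K05

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz derivatives.

Global convergence theorems for (NLP) are often proved in two steps. First, the iterates are shown to satisfy a sequential optimality condition. Then a constraint qualification (CQ) turns this condition into the Karush-Kuhn-Tucker (KKT) conditions. A stronger sequential condition needs a weaker CQ. This has led from the approximate KKT (AKKT) condition [4] to its complementary and positive versions, CAKKT [8] and PAKKT [3], and to the PCAKKT condition of Andreani, Cárdenas, Ramos, Ribeiro and Secchin [2].

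These conditions refer to one particular way of writing the problem. In practice, solvers add slack variables, modelers name intermediate expressions, decomposition methods copy variables, and presolvers substitute them out. A sign that the choice matters appears in [2, Section 3]. There, a complementarity condition stated in [14] for a formulation with slacks is shown to be strictly weaker than CAKKT.

In fact, even PCAKKT depends on the formulation. Consider

$$\text{minimize } -x_1\quad\text{subject to}\quad x_2-x_1^2\le0,\quad x_1^2-x_2\le0. \tag{1}$$

The constraint gradients have constant rank, and the origin is not even an AKKT point. Now use a copy $y$ of $x_1$ in the second constraint:

$$\text{minimize } -x_1\quad\text{subject to}\quad x_2-x_1^2\le0,\quad y^2-x_2\le0,\quad y-x_1=0. \tag{2}$$

At $(x_1,x_2,y)=(0,t^2/2,t)$, with multipliers $1/(2t)$, $1/(2t)$ and $-1$, the gradient of the Lagrangian vanishes. Letting $t\downarrow0$ gives a PCAKKT sequence converging to the origin.

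This raises two questions. Which part of the convergence theory is independent of such choices? Is there a strongest condition that is independent of them?

Several earlier works are close to ours. For a fixed formulation, the limit points of the safeguarded Powell-Hestenes-Rockafellar (PHR) augmented Lagrangian method are characterized in [5]. The error bound is shown in [6] to be the weakest CQ that keeps the multipliers of this method bounded; see [15] for composite problems. In [17], analyticity is used to obtain CAKKT for several methods. The effect of auxiliary variables on pointwise stationarity and regularity is studied in [9, 16, 19].

Alignment between multipliers and constraint values is also a known idea. It occurs in the enhanced Fritz John conditions of Bertsekas and Ozdaglar [11], in Gfrerer's criteria for subregularity [13], and in the asymptotic conditions of Benko and Mehlitz [10]. What we add is the form of alignment that is invariant, and the proof that it is optimal.

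### 1.1 Contributions and organization of the paper

- In Section 2, *we show that the known conditions reduce to Fritz John under reformulation* (Theorem 1). For equality constraints, this happens to every necessary test of residuals and multipliers that disregards constraints with zero multipliers.

- In Section 3, *we introduce the IAKKT condition and prove that it is necessary and invariant* (Theorem 2). For subanalytic constraints, *it is the strongest necessary invariant test* in the sense of Definitions 2 and 4 (Theorem 3). Its companion CQ is strictly weaker than both the error bound and CAKKT-regularity.

- In Section 4, *we determine the feasible points that the safeguarded PHR method can reach on equivalent problems* (Theorem 5). They are the IAKKT points, together with the points at which a uniform Łojasiewicz inequality fails. Under that inequality we also prove PCAKKT for the primal-dual method of [2] in the case not covered there, in which both penalty parameters diverge.

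Section 5 contains our conclusions.

### 1.2 Notation and terminology

The norm $\|\cdot\|$ is Euclidean, $z_+$ is the positive part of $z$, and $C$ denotes constants that may change from line to line. We put $c=(h,g)$, $N=m+p$ and $D=\{0\}^m\times\mathbb R^p_-$. The feasible set is $F=c^{-1}(D)$, and $x^*$ always denotes a point of $F$. The columns of $\nabla c(x)$ are the constraint gradients. We write $\Phi=\|h\|^2+\|g_+\|^2$.

A *multiplier* is any $\Lambda=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$, and $L(x,\Lambda)=f(x)+\Lambda^Tc(x)$. The *residual* $r=r(x,\Lambda)\in\mathbb R^N$ is given by

$$r_i=\begin{cases}c_i(x)_+&\text{if constraint $i$ is an inequality and }\Lambda_i=0,\\ c_i(x)&\text{otherwise.}\end{cases}$$

Thus $\Lambda_ir_i=\Lambda_ic_i(x)$ and $\|r\|^2\ge\Phi(x)$. The residual does not change when $\Lambda$ is multiplied by a positive number. For fixed $\Lambda$, it is a 1-Lipschitz function of $c(x)$. We abbreviate $r^k=r(x^k,\Lambda^k)$.

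The KKT conditions read $-\nabla f(x^*)\in K(x^*)$, where

$$K(x^*)=\{\nabla c(x^*)\Lambda\mid r(x^*,\Lambda)=0\}.$$

The Mangasarian-Fromovitz CQ (MFCQ) fails exactly when some multiplier $\sigma$ satisfies

$$\|\sigma\|=1,\qquad r(x^*,\sigma)=0,\qquad\nabla c(x^*)\sigma=0. \tag{3}$$

A *Fritz John point* is one at which KKT holds or MFCQ fails. The *error bound* holds at $x^*$ if $\operatorname{dist}(x,F)\le M\sqrt{\Phi(x)}$ near $x^*$, for some $M>0$.

We call $c$ *subanalytic* if its graph over some closed ball centered at $x^*$ is subanalytic. This covers analytic and semialgebraic constraints.

## 2 Known sequential optimality conditions under reformulation

### 2.1 Tests and equivalent problems

**Definition 1.** A sequence $\{(x^k,\Lambda^k)\}$ is an *AKKT sequence* at $x^*$ if

$$x^k\to x^*,\qquad r^k\to0,\qquad\nabla_xL(x^k,\Lambda^k)\to0 .$$

Such a sequence is

(i) *CAKKT* if $\sum_i|\Lambda^k_ir^k_i|\to0$;

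(ii) *PAKKT* if $\Lambda^k/\|(1,\Lambda^k)\|_\infty$ converges, and $\Lambda_i^kr_i^k>0$ for each $i$ at which the limit is nonzero;

(iii) *PCAKKT* if it is both CAKKT and PAKKT.

The point $x^*$ takes the name of the sequence.

The requirement $r^k\to0$ says that the multipliers of the constraints inactive at $x^*$ are eventually zero. This normalization does not change the sets of points defined in [2]. An AKKT sequence with a bounded subsequence of multipliers has a KKT limit.

To compare conditions in general, we isolate the form that these four share.

**Definition 2.** A *test* $\mathcal T$ specifies, for each $N$, a set of sequences in $\mathbb R^N\times\mathbb R^N$ that is closed under taking subsequences. A *$\mathcal T$ sequence* is an AKKT sequence with $\{(r^k,\Lambda^k)\}\in\mathcal T$, and its limit is a *$\mathcal T$ point*. The test is *necessary* if every local minimizer of every problem with $C^1$ data is a $\mathcal T$ point.

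A test sees only residuals and multipliers, and is not told which constraints are inequalities. No continuity is required of it. The four conditions in Definition 1 are necessary tests by [2, Theorem 1]. Data that are merely $C^1$ appear in this paper only in connection with necessity.

**Lemma 1.** *A KKT point is a $\mathcal T$ point for every necessary test $\mathcal T$.*

*Proof.* Let $\Lambda^*$ be a KKT multiplier. For feasible $x$ near $x^*$,
$$f(x)\ge L(x,\Lambda^*)\ge f(x^*)-C\|x-x^*\|^2.$$
So $x^*$ locally minimizes $f+C\|\cdot-x^*\|^2$ on $F$. A $\mathcal T$ sequence for this objective is also one for $f$. ∎

**Definition 3.** Consider the problem

$$\text{minimize }\tilde f(x,y)\quad\text{subject to}\quad\tilde c(x,y)\in D,\quad e(x,y)=0, \tag{4}$$

whose data have locally Lipschitz derivatives. Let $(x^*,y^*)$ be feasible, with $\nabla_ye(x^*,y^*)$ square and nonsingular. Let $y=Y(x)$ be the local solution of the *state equation* $e=0$. We call (4) an *extension* of (NLP) at $x^*$ if, near $x^*$,

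$$\tilde f(x,Y(x))=f(x),\qquad\tilde c(x,Y(x))=c(x).$$

The components of $y$ and $e$ may occupy any positions among the variables and constraints.

Two problems, each with a marked feasible point, are *equivalent* if one is obtained from the other by finitely many steps of the following kinds: passing to an extension, adding variables on which no function depends, or undoing either step.

Conditions on an equivalent problem always refer to its marked point.

Slack variables, named expressions and copies are extensions. Changes of coordinates and recombinations of equalities are equivalences. For the latter, if $A(x^*)$ is nonsingular, the system

$$A(x)z=0,\qquad h(x)-z=0 \tag{5}$$

extends both $A(x)h(x)=0$ and $h(x)=0$, according to which block is used to eliminate $z$.

In proofs we use the local coordinates $(x,u)=(x,e(x,y))$. This change preserves function values and the regularity of the data. It multiplies gradients by matrices that are bounded and have bounded inverses. We may therefore assume that

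$$e(x,u)=u,\qquad\tilde f(x,0)=f(x),\qquad\tilde c(x,0)=c(x). \tag{6}$$

In this form, exact stationarity in $u$ merely determines the multiplier $\eta$ of the state equation. Hence KKT, Fritz John and MFCQ are preserved by equivalence.

Primal-dual points move between (NLP) and (4) in the usual way. *Restriction* deletes $y$ and $\eta$. *Completion* sets $y=Y(x)$ and chooses $\eta$ so that the $y$-gradient of the Lagrangian of (4) vanishes.

**Definition 4.** A test $\mathcal T$ is *invariant* if restriction and completion always carry $\mathcal T$ sequences to $\mathcal T$ sequences. A property of constraints at a point is *invariant* if it is preserved by equivalence.

Unused variables have no effect on any test. An invariant test therefore gives the same verdict on equivalent problems.

### 2.2 The known conditions reduce to Fritz John

We say that a test *disregards zero multipliers* if an accepted sequence stays accepted after inserting components with $\Lambda_i^k=0$ and $r_i^k\to0$. All the tests in Definition 1 have this property.

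**Theorem 1.** *Suppose that either*

*(a) $\mathcal T$ is one of AKKT, CAKKT, PAKKT and PCAKKT; or*

*(b) $p=0$, and $\mathcal T$ is any necessary test that disregards zero multipliers.*

*Then $\mathcal T$ holds for some problem equivalent to (NLP) at $x^*$ if and only if $x^*$ is a Fritz John point. In case (a), an extension with one variable suffices.*

*Proof.* Normalizing the multipliers shows that every AKKT point is a Fritz John point. Since equivalence preserves Fritz John points, this proves one implication. For the other, Lemma 1 lets us assume that $x^*$ is not KKT, so that (3) holds. Put $a(x)=\nabla f(x^*)^T(x-x^*)$.

(a) Consider the extension

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)+\big(y^3-y\,a(x)\big)\sigma\in D,\quad y=0 .$$

Take the points $(x^*,1/k)$ and the multipliers $(k\sigma,0)$. The residuals tend to zero. The gradient of the Lagrangian is $0$ in $x$ and $3/k$ in $y$. The product of the $i$th constraint and its multiplier is $\sigma_i^2/k^2$. These products tend to zero and are positive whenever the multiplier is nonzero. Thus the sequence is PCAKKT.

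(b) By a constant recombination of the equalities, assume that $\nabla h_1(x^*)=0$. Apply necessity to the problem of minimizing $-t$ subject to $t^2=0$. We obtain $\{(t_k^2,\alpha_k)\}\in\mathcal T$ with $t_k\to0$ and $2\alpha_kt_k\to1$.

Extend (NLP) by the state equation $y=0$, with

$$\tilde f=f(x)-y,\qquad\tilde h_1=h_1(x)+y^2-2y\,a(x),$$

and leave the other constraints unchanged. At $(x^*,t_k)$, give $\tilde h_1$ the multiplier $\alpha_k$ and all other constraints the multiplier zero. Then $\tilde h_1=t_k^2$, and the gradient of the Lagrangian is
$$(1-2\alpha_kt_k)\,(\nabla f(x^*),-1)\to0.$$
Since $\mathcal T$ disregards zero multipliers, this is a $\mathcal T$ sequence. ∎

Following [7], we call the constraints *$\mathcal T$-regular* at $x^*$ if $x^*$ is KKT for every objective for which it is a $\mathcal T$ point.

**Corollary 1.** *Let Q be a CQ that is implied by MFCQ and implies PCAKKT-regularity. Then Q holds for all problems equivalent to (NLP) at $x^*$ if and only if MFCQ holds at $x^*$.*

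*Proof.* MFCQ is invariant, which proves one implication. If MFCQ fails, add an unused variable $w$ to the constraint system and take $w$ as the objective. The point is then Fritz John but not KKT. The extended constraints in Theorem 1(a) are therefore not PCAKKT-regular. ∎

This applies to constant positive linear dependence, pseudonormality, quasinormality, and AKKT-, CAKKT-, PAKKT- and PCAKKT-regularity. See [2, 3, 7] for the implications.

## 3 An invariant sequential optimality condition

In the proof of Theorem 1, the state equation has the largest residual and yet carries no multiplier. A test that excludes this must compare different constraints with one another.

### 3.1 The new condition and its invariance

**Definition 5.** A sequence $\{(x^k,\Lambda^k)\}$ with $x^k\to x^*$ and $r^k\to0$ is *acute* if, for some $\kappa>0$ and all large $k$,

$$(\Lambda^k)^Tr^k>\kappa\|\Lambda^k\|\,\|r^k\| . \tag{7}$$

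An AKKT sequence is *Invariant Approximate KKT* (IAKKT) if either $\{\Lambda^k\}$ is bounded, or

$$\|\Lambda^k\|\to\infty,\qquad\text{the sequence is acute,}\qquad\|\Lambda^k\|\,\|r^k\|\to0 . \tag{8}$$

IAKKT is a test, and every IAKKT sequence is CAKKT. Inequality (7) forces $\Lambda^k\ne0$ and $r^k\neq0$. The sequence given for (2) violates the last two requirements in (8).

The last requirement is often automatic, because of the following property.

**Definition 6.** An acute sequence is *flat* if
$$\|\nabla c(x^k)\Lambda^k\|=O(\|\Lambda^k\|\,\|r^k\|).$$
The *uniform generalized Łojasiewicz* (UGL) inequality holds at $x^*$ if there is no flat sequence.

Under UGL, every acute sequence satisfies

$$\|\Lambda^k\|\,\|r^k\|=o\big(\|\nabla c(x^k)\Lambda^k\|\big). \tag{9}$$

For $\Lambda=r=(h,g_+)$ this reads $\Phi=o(\|\nabla\Phi\|)$, the generalized Łojasiewicz inequality assumed in [2, 8].

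**Theorem 2.** *IAKKT is a necessary and invariant test. The UGL inequality is also invariant.*

*Proof.* *Necessity.* We use the standard penalty argument. Let $x^*$ be a local minimizer, and let $x^k$ minimize $f+\|\cdot-x^*\|^2+\frac k2\Phi$ on a small closed ball around $x^*$. Then $x^k\to x^*$, and the multipliers $\Lambda^k=k(h(x^k),g(x^k)_+)$ give an AKKT sequence. Moreover,

$$\Lambda^k=kr^k,\qquad\|\Lambda^k\|\,\|r^k\|=k\Phi(x^k)\le2\big(f(x^*)-f(x^k)\big)\to0. \tag{10}$$

So a subsequence is IAKKT.

For invariance we use (6) and omit the index $k$. Write $\tilde\Lambda=(\Lambda,\eta)$ and $\tilde r=(r',u)$ for the multiplier and the residual of the extension.

*Completion.* Here $u=0$ and $\eta=-\nabla_u\tilde f(x,0)-\nabla_u\tilde c(x,0)\Lambda$. The gradient of the extended Lagrangian is $(\nabla_xL,0)$, and

$$\tilde r=(r,0),\qquad\tilde\Lambda^T\tilde r=\Lambda^Tr,\qquad\|\Lambda\|\le\|\tilde\Lambda\|\le C(1+\|\Lambda\|).$$

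Thus IAKKT sequences complete to IAKKT sequences. If we omit $\tilde f$ from the formula for $\eta$, then $\|\tilde\Lambda\|\le C\|\Lambda\|$, and flat sequences are carried to flat sequences.

*Restriction.* Put $\zeta=\nabla_u\tilde c(x,u)\Lambda+\eta$. Since the derivatives are locally Lipschitz,

$$\|r-r'\|\le C\|u\|, \tag{11}$$

$$\|\nabla c(x)\Lambda-\nabla_x\tilde c(x,u)\Lambda\|\le C\|\Lambda\|\,\|u\|, \tag{12}$$

$$\Lambda^Tr=\Lambda^T\tilde c(x,0)=\tilde\Lambda^T\tilde r-u^T\zeta+O(\|\Lambda\|\,\|u\|^2). \tag{13}$$

By (11) and (12), an AKKT sequence with bounded multipliers restricts to another such sequence.

Suppose next that the extended sequence is acute and that $\zeta=o(\|\tilde\Lambda\|)$. Since $\|u\|\le\|\tilde r\|\to0$, relations (11) and (13) give, for large $k$,

$$0<\tfrac\kappa2\|\tilde\Lambda\|\,\|\tilde r\|\le\Lambda^Tr\le\|\Lambda\|\,\|r\|\le C\|\tilde\Lambda\|\,\|\tilde r\|. \tag{14}$$

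In particular, the restriction is acute. We apply this twice.

If the extended sequence is IAKKT with unbounded multipliers, then $\zeta$ is bounded by approximate stationarity in $u$. So (14) holds and $\|\Lambda\|\,\|r\|\to0$. Also $\|\Lambda\|\to\infty$, because $\|\eta\|\le\|\zeta\|+C\|\Lambda\|$. The right side of (12) tends to zero, so $\nabla_xL\to0$. The restriction is IAKKT.

If the extended sequence is flat, then $\zeta=O(\|\tilde\Lambda\|\,\|\tilde r\|)$, so (14) holds again. By (12) and (14),
$$\nabla c(x)\Lambda=O(\|\tilde\Lambda\|\,\|\tilde r\|)=O(\|\Lambda\|\,\|r\|).$$
The restriction is flat. ∎

We use the following facts about bounded subanalytic sets and functions [12].

- They are stable under Boolean operations, projections and differentiation.
- Each point in the closure of such a set is the limit, as $s\downarrow0$, of a subanalytic curve in the set (*curve selection*).
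- A subanalytic vector function $v(s)$ that is not identically zero for small $s>0$ has a Puiseux expansion. In particular, for some rational $a$ and some $v_0\neq0$,

$$v(s)=s^a(v_0+o(1)),\qquad s\,v'(s)=s^a(av_0+o(1)). \tag{15}$$

Suppose that $c$ is subanalytic and that $(x(s),\sigma(s))$ is a subanalytic primal-dual curve. The signs of $c_i(x(s))$ and $\sigma_i(s)$ are constant for small $s$. Let $\hat c$ be obtained from $c$ by replacing with the zero function each inequality for which $\sigma_i(s)=0$ and $c_i(x(s))\le0$. The residual along the curve then satisfies

$$r(s)=\hat c(x(s)),\qquad\nabla\hat c(x(s))\sigma(s)=\nabla c(x(s))\sigma(s). \tag{16}$$

Part (a) of the next lemma adapts the classical curve selection proof of Łojasiewicz inequalities. Part (b) extends to acute sequences an estimate that is known for $\Lambda=r$ [6].

**Lemma 2.** *(a) If $c$ is subanalytic, then UGL holds at $x^*$.*

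*(b) If the error bound holds with constant $M$, then every acute sequence with constant $\kappa$ satisfies*
$$\liminf_k\frac{\|\nabla c(x^k)\Lambda^k\|}{\|\Lambda^k\|}\ge\frac\kappa M.$$
*In particular, UGL holds.*

*Proof.* (a) Suppose that a flat sequence exists, and normalize its multipliers. Curve selection gives $x(s)\to x^*$ and unit multipliers $\sigma(s)$, supported on the constraints active at $x^*$, such that

$$\sigma^Tr>\kappa\|r\|,\qquad\|\nabla c(x)\sigma\|\le C\|r\| .$$

Since $0\ne r(s)\to0$, formula (15) holds for $r$ with some $a>0$. Using (16), we get

$$(a\kappa+o(1))\|r\|\le s\,\sigma^Tr'(s)=(\nabla c(x)\sigma)^Ts\,x'(s)\le C\|r\|\,\|s\,x'(s)\| .$$

But $s\,x'(s)\to0$, by (15) applied to $x(s)-x^*$. This is a contradiction.

(b) Let $z^k$ be a nearest point of $F$ to $x^k$, and let $\sigma^k=\Lambda^k/\|\Lambda^k\|$. Then $\|x^k-z^k\|\le M\|r^k\|$ and $(\sigma^k)^Tc(z^k)\le0$. Hence

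$$\kappa\|r^k\|<(\sigma^k)^T\big(c(x^k)-c(z^k)\big)\le M\|\nabla c(x^k)\sigma^k\|\,\|r^k\|+C\|r^k\|^2 .$$

Divide by $\|r^k\|$. ∎

### 3.2 No invariant test is stronger for subanalytic constraints

**Theorem 3.** *Suppose that $c$ is subanalytic and that $x^*$ is an IAKKT point. Let $\mathcal T$ be a necessary test.*

*(a) If $\mathcal T$ is invariant, then $x^*$ is a $\mathcal T$ point.*

*(b) If $p=0$, then $\mathcal T$ holds for some equivalent problem, whether or not $\mathcal T$ is invariant. So for equality constraints, the conclusion of (a) needs only that $\mathcal T$ give the same verdict on equivalent problems.*

The proof builds a model problem with a true minimizer, at which $\mathcal T$ must accept some sequence. We have no control over which sequence it accepts. We then reformulate so as to reproduce exactly the residuals and multipliers of that sequence.

*Proof.* By Lemma 1, assume that $x^*$ is not KKT. Then (8) holds. If $p=0$, the function $\hat c$ below is simply $h$.

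*Step 1: a curve.* Consider the tuples $(x,\sigma,\delta,\varepsilon)$ in which $x$ lies in a small ball around $x^*$, $\sigma$ is a unit multiplier supported on the constraints active at $x^*$, $0<\delta\le1$, $0\le\varepsilon\le1$, and

$$\sigma^Tr(x,\sigma)>\kappa\|r(x,\sigma)\|,\qquad\|\delta\nabla f(x^*)+\nabla c(x)\sigma\|\le\varepsilon\delta .$$

They form a bounded subanalytic set. By (8), its closure contains a point $(x^*,\sigma^*,0,0)$. Select a curve tending to this point, and put $\Lambda(s)=\sigma(s)/\delta(s)$. Then $\nabla_xL(x(s),\Lambda(s))\to0$ and $r(s)\to0$, and (16) holds. Define

$$\ell(s)=\frac{\Lambda(s)^Tr(s)}{\|r(s)\|},\qquad\text{so that}\qquad\kappa\|\Lambda(s)\|<\ell(s)\le\|\Lambda(s)\|.$$

We have $\ell(s)\to\infty$. Lemma 2(a) and (9) give $\ell(s)\|r(s)\|\to0$. Comparing Puiseux expansions, we find $C_0>0$ and $\beta\in(0,1)$ with

$$\ell(s)=(C_0+o(1))\|r(s)\|^{-\beta}. \tag{17}$$

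*Step 2: the model problem.* Let $q=1/(1-\beta)>1$ and $\varphi(t)=(t_+/(qC_0))^q$. Then $\varphi$ is $C^1$ and $\varphi'=\varphi^\beta/C_0$. The origin solves

$$\text{minimize }-t\quad\text{subject to}\quad\varphi(t)=0,\quad u=0,\qquad(t,u)\in\mathbb R\times\mathbb R^N .$$

By necessity, there are $(t_k,u^k)\to0$ and multipliers $(\alpha_k,\eta^k)$ such that

$$\big\{\big((\varphi(t_k),u^k),\,(\alpha_k,\eta^k)\big)\big\}\in\mathcal T,\qquad\alpha_k\varphi'(t_k)\to1,\qquad\eta^k\to0. \tag{18}$$

For large $k$ we have $t_k>0$, so we can choose $s_k\downarrow0$ with $\|r(s_k)\|=\varphi(t_k)$, after passing to a subsequence. By (17) and (18), $\alpha_k/\ell(s_k)\to1$. Set

$$x^k=x(s_k),\qquad\Lambda^k=\frac{\alpha_k}{\ell(s_k)}\Lambda(s_k).$$

This is an AKKT sequence for (NLP), with residuals $r^k=\hat c(x^k)$. It satisfies

$$\|r^k\|=\varphi(t_k),\qquad(\Lambda^k)^Tr^k=\alpha_k\|r^k\|\to0,\qquad\|\Lambda^k\|\le\alpha_k/\kappa. \tag{19}$$

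*Step 3: reproducing the accepted sequence.* Along a subsequence, one fixed component $y_k$ of $u^k$ has the largest absolute value. Let $\xi_k$ be the corresponding component of $\eta^k$. Let $\bar u^k,\bar\eta^k\in\mathbb R^{N-1}$ collect the remaining components. Write $\bar u^k=y_kb^k$ with $\|b^k\|_\infty\le1$.

Let the rows of $Q_k$ form an orthonormal basis of $(r^k)^\perp$, and define the $N\times N$ matrix

$$A_k=\begin{bmatrix}(\Lambda^k-Q_k^T\bar\eta^k)^T/\alpha_k\\ Q_k\end{bmatrix}.$$

By (19),

$$A_kr^k=(\varphi(t_k),0),\qquad A_k^T(\alpha_k,\bar\eta^k)=\Lambda^k . \tag{20}$$

The matrices $A_k$ are bounded. The inner product of the first row with $r^k/\|r^k\|$ is $1$, so $|\det A_k|=1$. Pass to a subsequence on which $b^k\to b^*$ and $A_k\to A^*$. The matrix $A^*$ is nonsingular.

Now regard $A$ and $b$ as variables, and consider

$$\underset{x,A,b,y}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad A\hat c(x)+y\,(0,b)=0,\quad y=0, \tag{21}$$

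at $(x^*,A^*,b^*,0)$. List the constraint $y=0$ in the position that $y_k$ occupies in (18). By (20), the constraint values at $(x^k,A_k,b^k,y_k)$ are exactly $(\varphi(t_k),u^k)$.

With the multipliers $(\alpha_k,\eta^k)$, the gradients of the Lagrangian in $x$, $A$, $b$ and $y$ are, respectively,

$$\nabla_xL(x^k,\Lambda^k),\qquad(\alpha_k,\bar\eta^k)(r^k)^T,\qquad y_k\bar\eta^k,\qquad\xi_k+(b^k)^T\bar\eta^k .$$

All four tend to zero. By (18), we have a $\mathcal T$ sequence for (21).

*Step 4: returning to (NLP).* Eliminating $y$ from (21) leaves the constraint $A\hat c(x)=0$. By (5), this is equivalent to $\hat c(x)=0$, in which $A$ and $b$ are unused. This proves (b).

Suppose now that $\mathcal T$ is invariant. Restriction gives a $\mathcal T$ sequence for $A\hat c(x)=0$, with multipliers $(\alpha_k,\bar\eta^k)$. Complete it to the system $Az=0$, $\hat c(x)-z=0$. By (20), the second block receives the multiplier $\Lambda^k$.

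Finally, restrict using $Az=0$ as the state equation. We obtain $\{(\hat c(x^k),\Lambda^k)\}\in\mathcal T$. Since $\hat c(x^k)=r^k$, the AKKT sequence of Step 2 is a $\mathcal T$ sequence for (NLP). ∎

### 3.3 Strength of the new condition

By Theorem 3, subanalytic constraints that are $\mathcal T$-regular for some necessary invariant test $\mathcal T$ are IAKKT-regular. We now place this CQ among the known ones.

**Theorem 4.** *(a) IAKKT-regularity is invariant.*

*(b) It is implied by CAKKT-regularity, and also by the error bound. Under the error bound, every IAKKT sequence has bounded multipliers.*

*(c) It implies Abadie's CQ.*

*(d) If $p=0$, it is equivalent to the error bound. If in addition $h$ is analytic, it is equivalent to Abadie's CQ.*

*Proof.* (a) Both IAKKT and KKT are preserved by equivalence, and both depend on the objective only through its gradient at the point. Every objective for an extension induces one for (NLP), and conversely. Both conditions force the derivatives of the objective to vanish in variables that the constraints do not use.

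(b) IAKKT implies CAKKT, which gives the first assertion. Along an AKKT sequence, $\nabla c(x^k)\Lambda^k$ is bounded. So under the error bound, Lemma 2(b) excludes (8).

(c) Let $\omega$ belong to the limiting normal cone $N_F(x^*)$. Then $\omega$ is a limit of proximal normals $\omega^j$ at feasible points $z^j\to x^*$. Each $z^j$ locally minimizes $-(\omega^j)^Tx+C_j\|x-z^j\|^2$ on $F$, for some $C_j$.

Apply (10) at each $z^j$ and take a diagonal sequence. Its multipliers are positive multiples of its residuals, so a subsequence is IAKKT for the objective $-\omega^Tx$. Thus $N_F(x^*)\subset K(x^*)$.

Taking polars, the linearized cone lies in the polar of $N_F(x^*)$. That polar is the Clarke tangent cone, which is contained in the tangent cone [18, Theorems 6.26 and 6.28]. This is Abadie's CQ.

(d) Use a maximal set of equalities with independent gradients at $x^*$ as a state equation. After elimination, the remaining constraints $\bar h$ have zero gradients at the marked point, so their cone $K$ is $\{0\}$.

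Under IAKKT-regularity, (a) and the proof of (c) show that the limiting normal cone of $\{\bar h=0\}$ is $\{0\}$. The point is therefore interior to this set [18, Exercise 6.19], and $\bar h$ vanishes near it. So $F$ is locally defined by the independent equalities alone, and the error bound holds. The converse is (b).

Suppose that $h$ is analytic and that Abadie's CQ holds. Then the tangent cone to $\{\bar h=0\}$ is the whole space. The lowest-order Taylor term of any nonzero $\bar h_i$ would have to vanish on that cone. Hence $\bar h\equiv0$ again. ∎

**Example 1** (IAKKT-regularity implies neither PCAKKT-regularity nor the error bound). Consider, at the origin,

$$g_1(x)=-x_2,\qquad g_2(x)=x_1^4-x_1^2x_2 .$$

Here $F=\{x_2\ge x_1^2\}$ and $K(0)=\{0\}\times\mathbb R_-$. The error bound fails along $(t,0)$. For $f=-2x_1+x_2$, the points $(t,-t)$ with $\mu=(0,t^{-2})$ form a PCAKKT sequence as $t\downarrow0$, although the origin is not KKT.

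Now take any objective and an IAKKT sequence satisfying (8). The vectors

$$\nabla g(x)\mu=\big(\mu_2(4x_1^3-2x_1x_2),\ -\mu_1-\mu_2x_1^2\big)$$

converge. So $\mu_1$ and $\mu_2x_1^2$ are bounded, and $\mu_2\to\infty$. Then (7) forces $g_2>0$, which gives $x_2<x_1^2$. Also $\mu_2(-x_2)_+\le\|\mu\|\,\|r\|\to0$. Hence $\mu_2x_2$ is bounded, and the first component above tends to zero. The limit lies in $K(0)$, so the constraints are IAKKT-regular. ∎

## 4 Convergence of augmented Lagrangian methods using IAKKT

### 4.1 The safeguarded PHR method

We recall the method of [1], in the form analyzed in [2].

**Algorithm 1.** Fix $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, positive tolerances $\varepsilon_k\to0$, and a box $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$. For $k=1,2,\dots$:

1. Choose $(\bar\lambda^k,\bar\mu^k)\in B$. Find $x^k$ such that $\|\nabla_xL(x^k,\Lambda^k)\|_\infty\le\varepsilon_k$, where
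$$\Lambda^k=\big(\bar\lambda^k+\rho_kh(x^k),\ (\bar\mu^k+\rho_kg(x^k))_+\big).$$
2. Let $V_k=\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|_\infty$. If $k>1$ and $V_k\le\tau V_{k-1}$, keep $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.

We say that Algorithm 1 *can reach* $x^*$ if $x^*$ is an accumulation point of some run, for some choice of the parameters.

Every subsequence converging to a feasible point is an AKKT sequence. Indeed, the multipliers of inactive constraints eventually vanish: this is clear if $\rho_k\to\infty$, and otherwise it follows from $V_k\to0$.

**Lemma 3.** *Consider an AKKT sequence with $\|\Lambda^k\|\to\infty$ and*

$$\Lambda^k=\rho_kW_kr^k+O(1),$$

*where $\rho_k>0$ and the $W_k$ are symmetric with eigenvalues in a fixed interval $[1,C]$. Then the sequence is acute. Under UGL it is IAKKT.*

*Proof.* We have $\rho_k\|r^k\|\to\infty$, and

$$(\Lambda^k)^Tr^k\ge\rho_k\|r^k\|^2-O(\|r^k\|),\qquad\|\Lambda^k\|\le C\rho_k\|r^k\|+O(1).$$

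This gives (7). Since $\nabla c(x^k)\Lambda^k$ is bounded, (9) gives the last requirement in (8). ∎

**Theorem 5.** *The following are equivalent.*

*(i) On some problem equivalent to (NLP) at $x^*$, Algorithm 1 can reach the marked point.*

*(ii) Either $x^*$ is an IAKKT point or UGL fails at $x^*$.*

*In particular, if $c$ is subanalytic, then (i) holds if and only if $x^*$ is an IAKKT point.*

*Proof.* (i) ⇒ (ii). By Theorem 2, we may assume that the algorithm is applied to (NLP) itself. Suppose that UGL holds, and take a subsequence converging to $x^*$. If its multipliers have a bounded subsequence, we are done.

Otherwise, note that $\Lambda_i^k-\rho_kr_i^k$ is either the $i$th safeguarded multiplier or zero. The second case occurs for an inequality with $\Lambda_i^k=0$, where $c_i(x^k)\le0$. So Lemma 3 applies with $W_k=I$.

(ii) ⇒ (i). A KKT point is reached by a constant run, with a box that contains its multiplier. Otherwise, (ii) provides an acute sequence of one of two kinds:

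- an IAKKT sequence satisfying (8);
- a flat sequence, which we rescale so that $(\Lambda^k)^Tr^k=2$.

In both cases $\|\Lambda^k\|\to\infty$. Define

$$\rho_k=\frac{2\|\Lambda^k\|^2}{(\Lambda^k)^Tr^k},\qquad u_k=-\frac{\|\Lambda^k\|}{\rho_k},\qquad b^k=\frac{\rho_kr^k-\Lambda^k}{\|\Lambda^k\|}.$$

Then $\rho_k\to\infty$, $0<|u_k|\le\|r^k\|/2$ and $\|b^k\|\le1+2/\kappa$. Assume that $b^k\to b^*$. Direct computation gives

$$c(x^k)+u_kb^k=c(x^k)-r^k+\frac{\Lambda^k}{\rho_k},\qquad(\Lambda^k)^Tb^k+\rho_ku_k=0, \tag{22}$$

and $\|u_k\Lambda^k\|=(\Lambda^k)^Tr^k/2$.

In the first case, consider the equivalent problem

$$\underset{x,b,u}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)+ub\in D,\quad u=0, \tag{23}$$

at $(x^*,b^*,0)$. Use the penalty parameter $\rho_k$ and zero safeguarded multipliers. By the first identity in (22), the multipliers of Step 1 at $(x^k,b^k,u_k)$ are $(\Lambda^k,\rho_ku_k)$. The gradient of the Lagrangian in $(x,b,u)$ is

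$$\big(\nabla_xL(x^k,\Lambda^k),\ u_k\Lambda^k,\ 0\big)\to0 .$$

In the second case, $\|\Lambda^k\|\,\|r^k\|\le2/\kappa$, so flatness makes $\nabla_xL(x^k,\Lambda^k)$ bounded. Along a subsequence,

$$\nabla_xL(x^k,\Lambda^k)\to d,\qquad-u_k\Lambda^k=\Lambda^k/\|\Lambda^k\|\to\sigma .$$

In (23), replace the variable $b$ by the expression

$$b(x,w)=b^*+\big(d^T(x-x^*)\big)\sigma+(w_1^3,\dots,w_N^3).$$

This gives an equivalent problem in $(x,w,u)$, with marked point $(x^*,0,0)$. Choose $w^k\to0$ such that $b(x^k,w^k)=b^k$. The multipliers are as before, and the $u$-gradient is again zero. The $w$-gradient is $O(\|w^k\|^2)$. The $x$-gradient is

$$\nabla_xL(x^k,\Lambda^k)+u_k\big((\Lambda^k)^T\sigma\big)d\ \to\ d-d=0 .$$

In either case we have infeasible points that converge to the marked point and satisfy Step 1 with errors tending to zero. It remains to arrange them into a run. Pass to a subsequence with $\rho_{j+1}\ge\gamma\rho_j$. Return the $j$th point for as long as the penalty parameter equals $\rho_j$, with tolerance equal to its error plus $1/j$. Repeating an infeasible point fails the test in Step 2. So after at most two iterations the parameter must increase, and we choose $\rho_{j+1}$. ∎

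**Corollary 2.** *Consider the properties of the constraints at $x^*$ which guarantee that, for every objective, Algorithm 1 can reach $x^*$ only if it is a KKT point. The weakest invariant one is the conjunction of IAKKT-regularity and UGL. For subanalytic constraints this reduces to IAKKT-regularity.*

*Proof.* The conjunction is invariant by Theorems 2 and 4. It gives the guarantee by Theorem 5.

Conversely, suppose that an invariant property with this guarantee holds at $x^*$. By Theorem 5, IAKKT implies KKT at $x^*$ for every objective. If UGL failed, we could add an unused variable $w$ and take $w$ as the objective. Theorem 5 would then give an equivalent problem on which a non-KKT point is reached. The last assertion follows from Lemma 2(a). ∎

Thus a Łojasiewicz-type assumption cannot be removed from any invariant result of this kind for Algorithm 1. On the positive side, the hypotheses may be verified on any convenient formulation. For instance, the constraints of (2) are not PCAKKT-regular. Nevertheless, Algorithm 1 cannot reach the origin on (2), because the constraints of (1) are polynomial and CAKKT-regular.

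For a single formulation the method may do better, which is the setting of [5]. That advantage can be lost by reformulation.

**Example 2.** Consider, at the origin of $\mathbb R^3$,

$$g_1=-x_2,\qquad g_2=(x_1^2-x_2)^3,\qquad g_3=-x_3^2 .$$

In Algorithm 1 we have $\mu_3^k\le\mu_{\max}$, so $\mu_3^k\nabla g_3(x^k)\to0$ along sequences tending to the origin. The other two gradients are nonnegative multiples of $(0,-1,0)$ and $(2x_1,-1,0)$. Hence, for every objective, the origin can be reached only if it is KKT.

Take $f=x_3$, for which the origin is not KKT. At $x=(t,0,t^3)$ with $\mu=(0,t^{-3},t^{-3}/2)$, we find

$$\nabla_xL=3t(2t,-1,0),\qquad r=(0,t^6,-t^6),\qquad\mu^Tr=\frac{\|\mu\|\,\|r\|}{\sqrt{10}}=\frac{t^3}{2}.$$

So the origin is IAKKT, and Algorithm 1 can reach it on the equivalent problem (23). ∎

### 4.2 The primal-dual method

The method in [2, Algorithm 2] uses auxiliary multipliers $\lambda^a$ and $\mu^a\ge0$, and a second penalty parameter $\nu>1$. Omitting $k$, its multiplier estimates are

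$$\lambda_i=2(\rho h_i+\bar\lambda_i)-\lambda_i^a+\nu(\lambda_i^a)^2h_i,$$

$$\mu_j=(\rho g_j+\bar\mu_j)_++(\rho g_j+\bar\mu_j-\mu_j^a)_++\nu(\mu_j^a)^2(g_j)_+ ,$$

where $\bar\lambda$ and $\bar\mu\ge0$ are bounded, and $\nabla_xL\to0$.

Along a convergent subsequence, [2, Lemmas 1 and 2] give the following facts. The multipliers of inactive constraints eventually vanish. The quantities $\nu\lambda_i^ah_i$ and $\nu\mu_j^a(g_j)_+$ are bounded. Finally,

$$\lambda_i^a=\frac{\rho h_i}{1+\nu\rho h_i^2}+O(1),\qquad\min\Big\{\mu_j^a,\ \frac{\mu_j^a-\bar\mu_j}{\rho}-(g_j)_+\Big\}\le\frac C\rho . \tag{24}$$

The PCAKKT conclusion of [2, Theorem 7] leaves out a case in which both $\rho$ and $\nu$ diverge. Under UGL no distinction of cases is needed.

**Corollary 3.** *Let $x^*$ be a feasible accumulation point of this method. Suppose that UGL holds at $x^*$, as it does for subanalytic constraints or under the error bound. Then $x^*$ is both IAKKT and PCAKKT.*

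*Proof.* The subsequence converging to $x^*$ is AKKT. If it has a bounded subsequence of multipliers, then $x^*$ is KKT and Lemma 1 applies. So assume that $\|\Lambda^k\|\to\infty$. We claim that
$$\Lambda_i=\theta_i\rho r_i+O(1),\qquad\theta_i\in[1,C].$$

For an equality, the term $\nu(\lambda_i^a)^2h_i$ has the sign of $h_i$. Its size is at most $C|\lambda_i^a|\le C(\rho|h_i|+1)$. The claim then follows from (24).

For an inequality with $g_j>0$, (24) gives $\mu_j^a\le\rho g_j+O(1)$. Hence $\rho g_j\le\mu_j\le C(\rho g_j+1)$.

If $g_j\le0$, then $\mu_j\le2\bar\mu_j$, and $\mu_j>0$ implies $\rho|g_j|\le\bar\mu_j$. So both $\mu_j$ and $\rho r_j$ are bounded.

This proves the claim. By Lemma 3 the sequence is IAKKT, hence CAKKT. Since its multipliers are unbounded, it has a PAKKT subsequence by [2, Lemma 3]. ∎

## 5 Conclusions

For problems with locally Lipschitz derivatives, AKKT, CAKKT, PAKKT and PCAKKT guarantee no more than Fritz John once the formulation is allowed to vary. IAKKT is invariant. For subanalytic constraints it is the strongest necessary invariant test, and it describes exactly the feasible points that the safeguarded PHR method can reach across equivalent problems. Within this class of tests, the method therefore already has the best possible guarantee.

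The scope of these statements is fixed by Definitions 2–4. Theorem 3 does not cover conditions that use further derivative information or that treat equalities and inequalities differently. Theorem 5 concerns all the runs permitted by Algorithm 1, and a particular inner solver may avoid some of them. It would be interesting to find the corresponding strongest invariant condition of second order.
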